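# A Phase Transition in Policy Optimization with Pessimism-Modulated Dynamics Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) can be made pessimistic by drawing $N$ transitions from a belief at every step and following the $k$th worst. Guo, Shao and Geng solve the resulting game through a sequence of KL-regularized sub-problems, and prove that the policy never gets worse. In this work, we ask how $(N,k)$ affects the speed of this iteration. We find an explicit number $\kappa$, computed from the reweighting factor of the belief, such that the worst-case error after $t$ sub-problems is $O(1/t)$ if and only if the discount factor satisfies $\gamma\kappa<1$. At $\gamma\kappa=1$, the error is $\Theta((\log t)^{1/2}/t)$ for $k=1$ and $\Theta((\log t)^{2/3}/t)$ for $1<k<N$. Above the threshold, the convergence exponent drops by $\Theta((\gamma\kappa-1)^2)$ and $\Theta((\gamma\kappa-1)^{3/2})$, respectively. For the hyperparameters of the original work, the exponent is below $0.08$.

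## 1 Introduction

In offline RL, a policy must be learned from a fixed dataset, which leaves the dynamics partly unknown. Pessimism-Modulated Dynamics Belief (PMDB), introduced by Guo, Shao and Geng [1], handles this through biased sampling. At each step, $N$ candidate transitions are drawn from a belief, and the one with the $k$th smallest continuation value is used. The pair $(N,k)$ moves the objective between ordinary model-based RL and a robust Markov decision process (MDP).

To optimize this objective, [1] repeatedly solves a Kullback–Leibler (KL) regularized sub-problem whose reference policy is the previous solution. The return improves monotonically, but no rate is given. In an ordinary MDP, iterations of this type have error $O(1/t)$ regardless of the number of states [3, 5, 6]. One may expect the same here, since the pessimistic backup is a $\gamma$-contraction for every $(N,k)$, and the game is equivalent to an MDP with a reweighted belief. However, the reweighting changes with the policy. This raises our question: *how much pessimism can the iteration tolerate before it loses the $1/t$ rate?*

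We show that the answer is decided by an explicit amplification factor $\kappa=\kappa(N,k)$. For $k=N$ it equals one, and the $1/t$ rate always holds. For $k<N$, the worst-case error at large $t$ is as follows.

| Regime | $k=1$ | $1<k<N$ |
|---|---|---|
| $\gamma\kappa<1$ | $\Theta\big(\frac{1}{(1-\gamma\kappa)t}\big)$ | $\Theta\big(\frac{1}{(1-\gamma\kappa)t}\big)$ |
| $\gamma\kappa=1$ | $\Theta\big((\log t)^{1/2}/t\big)$ | $\Theta\big((\log t)^{2/3}/t\big)$ |
| $\gamma\kappa>1$ | $t^{-1+\Theta((\gamma\kappa-1)^{2})}$ | $t^{-1+\Theta((\gamma\kappa-1)^{3/2})}$ |

The upper bounds hold for all finite games and all beliefs. The lower bounds use bounded rewards and $O(\log t)$ states. The fractional exponents come from the shape of the reweighting factor near its peak, and the main tool for obtaining them is an inequality on the overlap of decreasing error curves. All proofs are in Appendix A.

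## 2 Preliminaries

**Order statistics.** Fix $1\le k\le N$. For a bounded random variable $X$, let $\mathsf M(X)$ be the expected $k$th smallest of $N$ independent copies of $X$. Define

$$w(u)=N\binom{N-1}{k-1}u^{k-1}(1-u)^{N-k},\qquad g(u)=\int_0^u w .$$

If $X$ has distribution function $F$, this order statistic has distribution function $g\circ F$. The density $w$ is the normalized reweighting factor of [1, Theorem 2], written as a function of the rank.

**Alternating Markov game (AMG).** A game consists of finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a reward $r$, an initial distribution $\rho_0$, a discount $\gamma\in(0,1)$, and beliefs $\mathbb P_T^{sa}$ over transitions $\tau\in\Delta(\mathcal S)$. Write $\tau V=\sum_{s'}\tau(s')V(s')$ and

$$Q_V(s,a)=r(s,a)+\gamma\,\mathsf M(\tau V),\qquad \tau\sim\mathbb P_T^{sa}.$$

Since $\mathsf M$ is monotone and commutes with adding constants, the maps $V\mapsto\mathbb E_\pi Q_V$ and $V\mapsto\max_aQ_V$ are monotone $\gamma$-contractions. Their fixed points are $V^\pi$ and $V^*$. The return is $J(\pi)=\mathbb E_{\rho_0}V^\pi$.

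**Iterative regularized policy optimization.** Fix a KL coefficient $\alpha>0$ and let $\pi_0$ be uniform. The iteration of [1, Theorems 4 and 5] is

$$\bar Q_t=Q_{\bar V_t},\qquad \bar V_t(s)=\alpha\log\mathbb E_{a\sim\pi_{t-1}(\cdot|s)}e^{\bar Q_t(s,a)/\alpha},\qquad \pi_t=\pi_{t-1}e^{(\bar Q_t-\bar V_t)/\alpha}.\tag{1}$$

The first two equations define $\bar V_t$ as the fixed point of a soft backup, which is also a monotone $\gamma$-contraction.

## 3 Error Amplification under Pessimism-Modulated Dynamics Belief

### 3.1 Formulation

**Worst-case error.** For fixed $(N,k,\gamma)$ and $t\ge1$, define

$$\mathcal E(t)=\sup\frac{\max_\pi J(\pi)-J(\pi_t)}{\alpha\log|\mathcal A|}=\sup\frac{\|V^*-V^{\pi_t}\|_\infty}{\alpha\log|\mathcal A|},$$

where the supremum is over all games. Rescaling rewards shows that $\mathcal E$ does not depend on $\alpha$. Throughout, $c,C,c_0,c_1,C_1$ denote positive constants depending only on $(N,k)$, and $c,C$ may change between occurrences.

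**Amplification factor.** Let $m=(k-1)/(N-1)$ be the mode of $w$, with $m=1$ when $N=1$. Define

$$\kappa=\int_0^1\max_{v\le u}w(v)\,du=g(m)+(1-m)w(m).\tag{2}$$

Thus $\kappa=1$ for $k=N$, and $\kappa>1$ otherwise. To interpret (2), rank the transitions by their value under the optimal policy. During optimization, a transition of rank $u$ can look worse than it is, and so receive the weight of a lower rank. Different transitions can collect their largest weights at different iterations, and $\kappa$ adds up these weights.

**Order of the peak.** For $k<N$, put $d=1$ if $k=1$ and $d=2$ otherwise. The maximum of $w$ is unique, with $w'(0)<0$ in the first case and $w''(m)<0$ in the second. Hence

$$c|u-m|^d\le w(m)-w(u)\le C|u-m|^d,\qquad u\in[0,1].\tag{3}$$

### 3.2 Limits of Amplification

We first bound the effect of reweighting by $\kappa$.

**Theorem 1 (Bounded Amplification).** *For every $\beta\in(0,1]$ with $\gamma\kappa^\beta<1$,*

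$$\mathcal E(t)\le\frac{t^{-\beta}}{1-\gamma\kappa^\beta}.$$

Taking $\beta=1$ gives the $1/t$ rate when $\gamma\kappa<1$. Near the threshold, a finer argument is needed. The full factor $\kappa$ is collected only if different transitions carry their errors at different times, because they cannot all occupy the peak of $w$. But errors decrease with $t$, and decreasing curves must overlap. The next theorem quantifies the resulting loss.

**Theorem 2 (Loss from Overlap).** *Let $k<N$. There is $c_1>0$ such that, for every $h\in(0,1/2]$ with $\gamma(\kappa-c_1h^d)<1$,*

$$\mathcal E(t)\le\frac{t^{-1+h^{d+1}}}{1-\gamma(\kappa-c_1h^d)}.$$

### 3.3 Attainable Amplification

For the converse, we construct a ladder of states. Rung $x$ keeps choosing a bad action until about iteration $2^x$, because its good action leads to lower rungs that made their own mistakes earlier. Spreading the belief over $L$ lower rungs lets the pessimistic selection exploit those mistakes in turn.

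**Theorem 3 (Attainable Amplification).** *Let $k<N$. For every integer $L\ge1$ there is a positive number $\kappa_L\ge\kappa-C_1L^{-d}$ such that, for all $t\geq1$,*

$$\mathcal E(t)\ge\frac1{16\log(12N)\,t}\sum_{0\le i<(1+\log t)/L}(\gamma\kappa_L)^i .$$

*The bound is witnessed by a game with $O(1+\log t)$ states, $12N$ actions, rewards in $[-\alpha,\alpha]$, and beliefs supported on at most $L+1$ deterministic transitions.*

## 4 Convergence Rate of Iterative Regularized Policy Optimization

### 4.1 Phase Transition

Theorems 2 and 3 describe the same tradeoff, with $h$ corresponding to $1/L$. Optimizing both gives the main result.

**Theorem 4 (Phase Transition).** *Let $k<N$, and put*

$$\epsilon=\gamma\kappa-1,\qquad \nu=\frac d{d+1},\qquad \xi=\max\big\{|\epsilon|,\,(1+\log t)^{-\nu}\big\}.$$

*For all $\gamma\in(0,1)$ and $t\ge1$, with $\epsilon_+=\max\{\epsilon,0\}$,*

$$\frac c{\xi}\;t^{-1+c\,\epsilon_+^{1/\nu}}\;\le\;\mathcal E(t)\;\le\;\frac C{(1-\gamma)\,\xi}\;t^{-1+C\epsilon_+^{1/\nu}}.$$

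*In particular, $\mathcal E(t)=O(1/t)$ if and only if $\gamma\kappa<1$. At $\gamma\kappa=1$, we have $\mathcal E(t)=\Theta((\log t)^\nu/t)$.*

Since the hard games have $O(\log t)$ states, even a bound of the form $\mathrm{poly}(|\mathcal S|,|\mathcal A|)/t$ fails above the threshold.

**Remark 1** (Special Cases). *For $k=1$, we have $\kappa=N$, so the $1/t$ rate holds exactly when $N<1/\gamma$. For the median of three candidates, $\kappa=5/4$. This selection has no bias towards pessimism, yet the rate is $\Theta((\log t)^{2/3}/t)$ at $\gamma=0.8$ and polynomially slower beyond it. For the default $(N,k)=(10,2)$ of [1], the threshold is $1/\kappa\approx0.265$.*

### 4.2 Long Horizon

Practical discounts lie far above these thresholds. There, Theorem 1 still guarantees every exponent below $\log(1/\gamma)/\log\kappa$. This has the right order as $\gamma\to1$, even with only two candidates.

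**Theorem 5 (Long Horizon).** *Let $k<N$. For every $\gamma$ there is $c_\gamma>0$ such that*

$$\mathcal E(t)\ge c_\gamma\,t^{-C\log(1/\gamma)}\qquad\text{for all }t\ge1.$$

*For $(N,k,\gamma)=(10,2,0.99)$ and every $t$, some game with $70$ actions, rewards in $[-\alpha,\alpha]$ and a uniform ensemble of two models has $\|V^*-V^{\pi_t}\|_\infty\ge0.48\,\alpha\,t^{-0.077}$.*

## 5 Related Works

**Pessimistic dynamics beliefs.** The game, the reweighting factor and the iteration are due to Guo, Shao and Geng [1]. Lin, Wang and Zheng [2] extend monotonic improvement to weighted combinations of order statistics and to Bregman regularizers. We know of no earlier convergence rate for (1) with $k<N$.

**KL-regularized policy optimization.** For ordinary MDPs, iterating KL-regularized control problems appears in [4]. The $O(1/t)$ analyses of related methods telescope the log-probability of an optimal action [3, 5, 6], and Lemma 1 borrows this step. A matching lower bound for natural policy gradient in finite-horizon MDPs is given in [7].

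**Robust MDP.** Li, Lan and Zhao [8] prove linear convergence of robust policy mirror descent with increasing step sizes. Their constant-step results concern Euclidean divergence or relatively strongly convex uncertainty sets. Zhou et al. [9] state an $O(1/t)$ optimization term for a constant-step actor-critic method, for particular uncertainty sets and under further assumptions. Tamar, Mannor and Xu [10] obtain contraction of projected robust backups by requiring a reference kernel to dominate all discounted kernels. For $k=1$, our condition $\gamma N<1$ is of this type. These works give sufficient conditions for worst-case backups. Theorem 4 gives a necessary and sufficient condition for (1), identifies the critical rates, and covers $1<k<N$, where the backup is in general neither concave nor convex.

**Slow learning dynamics.** Delays that compound along a chain underlie lower bounds for softmax policy gradient [11] and for follow-the-regularized-leader in potential games [12]. Cai et al. [13] trace slow convergence in matrix games to the retention of old payoffs. Our ladders draw on these ideas. The additional requirement here is to attain the exact factor $\kappa$ at the optimal cost in time.

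## 6 Discussion

We showed that the sampling hyperparameters of PMDB control the convergence rate as well as the degree of pessimism. The running maximum of the reweighting factor locates the threshold, and the order of its peak determines the critical exponents. The slowdown comes from reusing the reference policy: by Lemma 1, a single sub-problem with coefficient $\alpha/t$ has error at most $\alpha\log|\mathcal A|/((1-\gamma)t)$, although it gives up the small updates that motivate the iteration.

The results concern exact tabular updates with fixed $\alpha$, and the hard game may depend on $t$. They do not predict the behavior of a neural implementation on a given benchmark. Above the threshold, we determine the order of the exponent's drop near $\gamma=1/\kappa$ and the order of the exponent near $\gamma=1$. Its exact value remains open.

## References

[1] K. Guo, Y. Shao, Y. Geng. Model-based offline reinforcement learning with pessimism-modulated dynamics belief. NeurIPS, 2022. arXiv:2210.06692.

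[2] H. Lin, P. Wang, N. Zheng. Regularized offline policy optimization with posterior hybrid Bayesian belief. ICML, 2026. arXiv:2606.00680.

[3] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

[4] K. Rawlik, M. Toussaint, S. Vijayakumar. On stochastic optimal control and reinforcement learning by approximate inference. RSS, 2012.

[5] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[6] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[7] A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.

[8] Y. Li, G. Lan, T. Zhao. First-order policy optimization for robust Markov decision process. arXiv:2209.10579.

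[9] R. Zhou, T. Liu, M. Cheng, D. Kalathil, P. R. Kumar, C. Tian. Natural actor-critic for robust reinforcement learning with function approximation. NeurIPS, 2023. arXiv:2307.08875.

[10] A. Tamar, S. Mannor, H. Xu. Scaling up robust MDPs using function approximation. ICML, 2014.

[11] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[12] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

[13] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS, 2024.

[14] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

## Appendix A: Theorem Proof

We first establish four lemmas, and then prove the theorems in order.

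### A.1 Preliminaries

For each state $s$, fix an action $a_s$ maximizing $Q_{V^*}(s,\cdot)$. With $\tau\sim\mathbb P_T^{sa_s}$, put

$$R=\alpha\log|\mathcal A|,\qquad e_t=V^*-\bar V_t,\qquad D_t(s)=\mathsf M(\tau V^*)-\mathsf M(\tau V^*-\tau e_t).$$

**Lemma 1 (Cumulative Error).** *We have $0\le e_{t+1}\le V^*-V^{\pi_t}\le e_t$ and*

$$\sum_{i\le t}e_i(s)\le R+\gamma\sum_{i\le t}D_i(s).\tag{4}$$

*In particular, $\mathcal E(t)\le1/(1-\gamma)$.*

*Proof.* By Jensen's inequality, the soft backup dominates the evaluation backup of $\pi_{t-1}$, so $V^{\pi_{t-1}}\le\bar V_t$. Also,

$$\bar V_t=\mathbb E_{\pi_t}\bar Q_t-\alpha D_{\rm KL}(\pi_t\|\pi_{t-1})\le\mathbb E_{\pi_t}Q_{\bar V_t}.$$

Iterating the evaluation backup gives $\bar V_t\le V^{\pi_t}\le V^*$, which proves the first claim. By (1),

$$\sum_{i\le t}\big(e_i(s)-\gamma D_i(s)\big)=\sum_{i\le t}\big(\bar Q_i(s,a_s)-\bar V_i(s)\big)=\alpha\log\frac{\pi_t(a_s|s)}{\pi_0(a_s|s)}\le R.$$

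Finally, $D_1\le\|e_1\|_\infty$, so (4) at $t=1$ gives $\|e_1\|_\infty\le R/(1-\gamma)$. ∎

A *rank* of $X$ is a uniform variable $U$ on $[0,1]$ with $X=F_X^{-1}(U)$ almost surely. One is obtained by breaking ties with independent randomness.

**Lemma 2 (Sensitivity of the $k$th Minimum).** *Let $X$ and $Y\ge0$ be bounded, and let $U$ be a rank of $X$. Then*

$$\mathsf M(X)-\mathsf M(X-Y)\le\mathbb E\big[w(\min\{U,m\})\,Y\big].\tag{5}$$

*If $k<N$, there is $c_0\in(0,1]$ such that*

$$\mathsf M(X)-\mathsf M(X-Y)\le\mathbb E\big[w(U)Y\mathbf 1_{U\le m}\big]+(1-m)w(m)\Big(\mathbb EY_0-c_0\,\mathbb E\min_{0\le j\le d}Y_j\Big),\tag{6}$$

*where $Y_0,\dots,Y_d$ are independent with the law of $Y$ given $U>m$.*

*Proof.* We subtract $Y$ in two steps.

**Step 1: ranks below the mode.** Let $X'=X-Y\mathbf 1_{U\le m}$, $F=F_X$ and $A_v=\{X'\le v<X\}$. Then

$$\mathsf M(X)-\mathsf M(X')=\int_{\mathbb R}\big[g(F(v)+\Pr(A_v))-g(F(v))\big]\,dv .$$

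Up to a null set, $A_v\subseteq\{F(v)<U\le m\}$. Since $w$ is nondecreasing on $[0,m]$, the integrand is at most $\mathbb E[w(U)\mathbf 1_{A_v}]$. Integrating over $v$ gives the first term of (6). If $m=1$, this already proves (5).

**Step 2: ranks above the mode.** Let $Y'=Y\mathbf 1_{U>m}$, and for $z\in[0,1]$ let $U_z$ be a rank of $X'-zY'$. For $N$ independent copies, the $k$th smallest value is piecewise linear in $z$. Except at finitely many $z$, its slope is minus the value of $Y'$ in the copy with the $k$th smallest rank. A copy of rank $u$ holds this position with probability $w(u)/N$. Therefore

$$\mathsf M(X')-\mathsf M(X'-Y')=\int_0^1\mathbb E[w(U_z)Y']\,dz.$$

For an event $B$ of probability $q$, (3) gives

$$\mathbb E[w(U_z)\mathbf 1_B]\le w(m)q-c\int_{-q/2}^{q/2}|v|^d\,dv\le w(m)q-\frac c{12}q^{d+1}.$$

Apply this to $B=\{Y'>y\}$, whose probability is $(1-m)\Pr(Y_0>y)$, and integrate over $y>0$. Since $\int_0^\infty\Pr(Y_0>y)^{d+1}dy=\mathbb E\min_jY_j$, we obtain the second term of (6). Dropping the minimum gives (5). ∎

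In what follows, functions on $(0,\infty)$ are nonnegative, bounded and of bounded support. The next lemma is classical [14].

**Lemma 3 (Majorization).** *Let $\eta$ be a locally finite measure with a density on $[0,\infty)$, and suppose $\int_0^Tf\,d\eta\le\int_0^T\tilde f\,d\eta$ for all $T$. Then $\int\psi f\,d\eta\le\int\psi\tilde f\,d\eta$ for every nonincreasing weight $\psi\ge0$, of any support. If $f$ is nonincreasing, then $\|f\|_{L^p(\eta)}\le\|\tilde f\|_{L^p(\eta)}$ for $p\ge1$.*

*Proof.* For the first claim, integrate over the level sets of $\psi$. For the second, take $\psi=f^{p-1}$ and apply Hölder's inequality. ∎

We now define the norm used for Theorem 2. Fix $h\in(0,1/2]$, let $p=1+h^d$, and let $\|\cdot\|_p$ refer to the measure $d\eta=ht^{h-1}dt$. Put

$$Hf(t)=\int_t^\infty u^{-h}f(u)\,du,\qquad \Psi(f)=\|Hf\|_p .$$

The functional $\Psi$ is monotone, positively homogeneous and subadditive. A change of variables gives, for $t\ge1$,

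$$\Psi(\mathbf 1_{(0,t]})=t^{1-h+h/p}\,\Psi(\mathbf 1_{(0,1]})\ge t^{1-h^{d+1}}\,\Psi(\mathbf 1_{(0,1]}).\tag{7}$$

Moreover, $Hf$ is nonincreasing, and $\int_0^THf\,d\eta=\int f(u)\min\{1,(T/u)^h\}\,du$. Applying the two parts of Lemma 3 in turn yields

$$\int_0^Tf\,du\le\int_0^T\tilde f\,du\ \text{ for all }T\quad\Longrightarrow\quad\Psi(f)\le\Psi(\tilde f).\tag{8}$$

**Lemma 4 (Overlap of Decreasing Curves).** *Let $f_0,\dots,f_d$ be independent and identically distributed random nonincreasing functions, with a common deterministic bound on their values and supports. Suppose $\Psi(f_0)\le Z$ almost surely. Put $\bar f=\mathbb Ef_0$ and $G=\mathbb E\min_jf_j$. Then, for $c_0\in(0,1]$,*

$$\Psi(\bar f-c_0G)\le(1-10^{-5}c_0h^d)\,Z.$$

*Proof.* The case $\Psi(\bar f)=0$ is trivial, so normalize $\Psi(\bar f)=1$. Let

$$\phi=H\bar f,\qquad \Delta=\mathbb E|Hf_0-\phi|,\qquad \delta=\|\Delta\|_p .$$

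For $\zeta\ge0$ with $\mathbb E\zeta=1$, Pinsker's inequality gives

$$\mathbb E\zeta^p\ge1+(p-1)\mathbb E[\zeta\log\zeta]\ge1+\tfrac{p-1}2(\mathbb E|\zeta-1|)^2.$$

Apply this to $\zeta=Hf_0(t)/\phi(t)$, and integrate against the probability measure $\phi^pd\eta$. As $p\le2$, Jensen's inequality yields

$$Z^p\ge1+\frac{h^d}2\int(\Delta/\phi)^2\phi^p\,d\eta\ge1+\frac{h^d}2\delta^2.\tag{9}$$

**Case 1: $\delta\ge1/24$.** By (9), $\Psi(\bar f-c_0G)^p\le1\le(1-h^d/2304)Z^p$.

**Case 2: $\delta<1/24$.** Let $K=25^{1/h}$. For fixed $t>0$, define

$$B=Hf_0(2t)-Hf_0(Kt),\qquad \bar B=\mathbb EB=\phi(2t)-\phi(Kt).$$

Suppose $\bar B>0$, and let $\sigma=\Pr(B\ge\bar B/2)$. Markov's inequality for $(\bar B-B)_+$ gives

$$(1-\sigma)\bar B\le\mathbb E|B-\bar B|\le\Delta(2t)+\Delta(Kt).\tag{10}$$

On the event $B\ge\bar B/2$, we have $\int_{2t}^{Kt}f_0\ge y$, where $y=t^h\bar B/2$. Consider the region

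$$\Omega=\{(u,v):t\le u\le Kt,\ 0<v<y/u\},$$

whose area is $y\log K$. On that event, the part of $\Omega$ below the graph of $f_0$ has area at least $y/2$. This is immediate if $f_0(u)\le y/u$ throughout $[2t,Kt]$. Otherwise $f_0(u_0)>y/u_0$ for some $u_0$ in this interval. By monotonicity, the rectangle $[u_0/2,u_0]\times(0,y/u_0)$ then lies in $\Omega$ and below the graph.

By Jensen's inequality on $\Omega$,

$$\int_t^{Kt}G\,du\ge\iint_\Omega\Pr(f_0(u)>v)^{d+1}\,du\,dv\ge\frac{y\,(\sigma/2)^{d+1}}{(\log K)^d}.$$

Multiply by $(Kt)^{-h}$, and use $d\le2$, $\sigma^3\ge1-3(1-\sigma)$ and (10). This gives

$$HG(t)\ge\frac{h^d}{4200}\Big(\phi(2t)-\phi(Kt)-3\Delta(2t)-3\Delta(Kt)\Big),\tag{11}$$

which also holds trivially when $\bar B=0$.

Now integrate (11) against $\phi^{p-1}d\eta$. Since $\phi$ is nonincreasing, the first term in parentheses contributes at least $\int\phi(2t)^pd\eta=2^{-h}\ge0.7$. By Hölder's inequality, the second contributes at most $25^{-1/p}\le0.2$, and the last two together contribute at most $6\delta\le0.25$. Hence $\int\phi^{p-1}HG\,d\eta\ge h^d/16800$. As $0\le HG\le\phi$ and $Z\ge1$,

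$$\Psi(\bar f-c_0G)^p\le\int\phi^{p-1}(\phi-c_0HG)\,d\eta\le\Big(1-\frac{c_0h^d}{16800}\Big)Z^p.$$

In both cases, the claim follows from $(1-x)^{1/p}\le1-x/2$. ∎

### A.2 Proofs for Section 3

Fix a game and $t$. For each state, define the step functions

$$f_s(u)=e_{\lceil u\rceil}(s)\mathbf 1_{u\le t},\qquad \mathcal D_s(u)=D_{\lceil u\rceil}(s)\mathbf 1_{u\le t},$$

and write $\tau f=\sum_{s'}\tau(s')f_{s'}$. By Lemma 1, $f_s$ and $\tau f$ are nonincreasing. Linear interpolation of (4) gives

$$\int_0^Tf_s\,du\le\int_0^T\big(R\,\mathbf 1_{(0,1]}+\gamma\mathcal D_s\big)\,du\qquad\text{for all }T>0.\tag{12}$$

We apply Lemma 2 with $X=\tau V^*$ and $Y=(\tau f)(u)$. The rank $U$ of $X$ is the same for all $u$.

*Proof of Theorem 1.* Let $q=1/\beta$ and $\hat w=w(\min\{U,m\})$, so that $\mathbb E\hat w=\kappa$. For $y\ge0$, we have $Y\le y+(Y-y)_+$. Thus (5) gives

$$(\mathcal D_s(u)-y)_+\le\mathbb E[\hat w\,(Y-y)_+].$$

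Integrate against $q(q-1)y^{q-2}dy$ if $q>1$, or set $y=0$ if $q=1$. We obtain $\mathcal D_s(u)^q\le\mathbb E[\hat w\,Y^q]$.

Let $Z=\max_s\|f_s\|_{L^q(du)}$. Since $\|\tau f\|_{L^q(du)}\le Z$, it follows that $\|\mathcal D_s\|_{L^q(du)}\le\kappa^\beta Z$. Lemma 3 and (12) give $Z\le R+\gamma\kappa^\beta Z$. Finally, $t^\beta e_t(s)\le Z$ by monotonicity, and Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Let $Z=\max_s\Psi(f_s)$, so that $\Psi(\tau f)\le Z$ for every $\tau$. By (6),

$$\mathcal D_s\le\mathbb E\big[w(U)\mathbf 1_{U\le m}\,\tau f\big]+(1-m)w(m)\,(\bar f-c_0G),$$

where $\bar f$ and $G$ are formed as in Lemma 4 from the law of $\tau f$ given $U>m$. The first term is a nonnegative combination of the functions $f_{s'}$ with total weight $g(m)$. Lemma 4 therefore gives

$$\Psi(\mathcal D_s)\le(\kappa-c_1h^d)Z,\qquad c_1=10^{-5}c_0(1-m)w(m).$$

By (8) and (12),

$$Z\le R\,\Psi(\mathbf 1_{(0,1]})+\gamma(\kappa-c_1h^d)Z.$$

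Since $e_t(s)\Psi(\mathbf 1_{(0,t]})\le Z$, the theorem follows from (7) and Lemma 1. ∎

**Ladder games.** Both lower bounds use the following construction, with $\alpha=1$. Fix $b\in[0,1)$ and an integer $L\ge1$, and put

$$\omega_0=g(b),\qquad \omega_j=g\Big(b+\frac{(1-b)j}L\Big)-g\Big(b+\frac{(1-b)(j-1)}L\Big),\quad 1\le j\le L.$$

The states are finitely many rungs $x=0,1,\dots$, a twin $x'$ of each rung, and an absorbing state $\bot$ with zero reward. There are $A$ actions: one called *go*, and $A-1$ identical ones called *stop*.

- At rung $x$, stop has reward $-z_x$, where $0<z_x\le1/2$, and leads to $\bot$.
- For go, rung $x$ has an anchor rung $x_0$ and option rungs $x_1,\dots,x_L$. The belief gives mass $b$ to the deterministic transition to $x_0'$, and mass $(1-b)/L$ to the deterministic transition to each option. The reward is $\gamma\omega_0/2$.
- A rung may instead be a *base* rung, where go has reward zero and leads to $\bot$.
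- A twin has the same transitions as its rung, with all rewards lowered by $1/2$.

Let $V^\circ$ be $-1/2$ on twins and zero elsewhere. Let $W$ take values in $[0,1/2]$, with $W(x')=W(x)$ and $W(\bot)=0$. Under $V^\circ-W$, the anchor's twin is the worst transition in the belief. Hence, at a non-base rung,

$$-Q_{V^\circ-W}(x,\mathrm{go})=\gamma\Big(\omega_0W(x_0)+\sum_{j=1}^L\omega_jW_{[j]}\Big),\tag{13}$$

where $W_{[1]}\ge\dots\ge W_{[L]}$ are the values of $W$ at the options. Taking $W=0$ shows that $V^*=V^\circ$.

By induction on $t$, a rung and its twin have the same policy and the same error $e_t$. Write $q_i(x)=-\bar Q_i(x,\mathrm{go})$, and let $\sigma_t(x)$ be the total probability of stopping under $\pi_t$. From (1),

$$\frac{1-\sigma_t(x)}{\sigma_t(x)}=\frac1{A-1}\exp\sum_{i\le t}\big(z_x-q_i(x)\big),\qquad \log\frac{\sigma_{t-1}(x)}{\sigma_t(x)}=z_x-e_t(x).\tag{14}$$

*Proof of Theorem 3.* Take $b=m$ and $A=12N$. Since $w$ decreases on $[m,1]$, we have $\omega_1\ge\dots\ge\omega_L$. Rungs $x<L$ are base rungs. Every other rung has anchor $x-1$ and options $x-1,\dots,x-L$. Define

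$$\kappa_L=\omega_0+L\sum_{j=1}^L2^{-j}\omega_j,\qquad M_n=\frac12\sum_{i=0}^n(\gamma\kappa_L)^i,\qquad z_x=2^{-x}M_{\lfloor x/L\rfloor}.$$

By (3), $L\omega_j\ge(1-m)w(m)-C(j/L)^d$. Summing with weights $2^{-j}$ gives $\kappa_L\ge\kappa-C_1L^{-d}$. Also $\kappa_L\le L$, so $M_n\le\frac12(1+L)^n\le\frac12 2^{Ln}$ and $z_x\le1/2$, as required.

We prove by induction on $x$ that

$$\sum_{i\le2^x}\big(z_x-e_i(x)\big)_+\le\frac1{4N}.\tag{15}$$

**Step 1: the accumulated value of go is low.** We show that

$$\sum_{i\le2^x}q_i(x)\ge2^xz_x-1.\tag{16}$$

For a base rung, $q_i(x)=0$ and $2^xz_x=1/2$. Otherwise, let $n=\lfloor x/L\rfloor$ and $W_i(y)=z_y\mathbf 1_{i\le2^y}$. By the induction hypothesis, $\sum_i(W_i(y)-e_i(y))_+\le1/(4N)$ for every $y<x$.

Raising a random variable by $Y\ge0$ raises $\mathsf M$ by at most $N\,\mathbb EY$, because an order statistic moves by at most the sum of the $N$ increments. Therefore $\sum_{i\le2^x}q_i(x)$ is at least the sum of (13) over $W=W_i$, $i\le 2^x$, minus $1/4$.

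By the rearrangement inequality, any ordering of the options gives a lower bound in (13). At time $i$, list first the options $y$ with $2^y\ge i$, in increasing order of $y$. Option $y$ is then among the first $j$ whenever $2^{y-j}<i\le2^y$, which holds for at least $(1-2^{-j})2^y$ values of $i$. With $\omega_{L+1}=0$, its total weight over $i\le2^y$ is thus at least

$$2^y\sum_{j=1}^L(\omega_j-\omega_{j+1})(1-2^{-j})=2^y\sum_{j=1}^L2^{-j}\omega_j.$$

The anchor and all options satisfy $2^yz_y\ge M_{n-1}$. Hence

$$\sum_{i\le2^x}q_i(x)\ge\gamma\kappa_LM_{n-1}-\tfrac14=M_n-\tfrac34,$$

which proves (16).

**Step 2: the error persists.** By (14) and (16),

$$\frac1{\sigma_{2^x}(x)}\le1+\frac{\exp(1)}{12N-1}\le1+\frac1{4N}.$$

Since $e_i(x)$ is nonincreasing, the positive terms in (15) form a final interval $i_0<i\le2^x$. By (14), their sum is $\log(\sigma_{i_0}(x)/\sigma_{2^x}(x))\le1/(4N)$. This completes the induction.

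**Step 3: the error at time $t$.** Let the top rung $x$ be the least integer with $2^{x-1}\ge t+1$. Then $2^x\le4t$ and $x\ge1+\log t$. At least $2^{x-1}$ indices in (15) satisfy $i\geq t+1$. Using monotonicity, $N\ge2$ and $M_n\ge1/2$, we get

$$V^*(x)-V^{\pi_t}(x)\ge e_{t+1}(x)\ge2^{-x}\Big(M_{\lfloor x/L\rfloor}-\frac14\Big)\ge\frac{M_{\lfloor x/L\rfloor}}{8t}.$$

Dividing by $\log(12N)$ proves the bound. The game has $2x+3$ states and rewards in $[-1,1]$. For general $\alpha$, multiply the rewards by $\alpha$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.* Put $\Lambda=1+\log t$. Note that $\xi\le\kappa$, $\Lambda\xi^{1/\nu}\ge1$ and $1/\nu=1+1/d$.

**Upper bound.** If $\xi=-\epsilon$, apply Theorem 1 with $\beta=1$. Otherwise $\xi=\max\{\epsilon_+,\Lambda^{-\nu}\}$, so $\xi^{1/\nu}\log t\le1+\epsilon_+^{1/\nu}\log t$. It then suffices to prove

$$\mathcal E(t)\le\frac C{(1-\gamma)\xi}\,t^{-1+C\xi^{1/\nu}}.\tag{17}$$

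Let $\xi_0=\min\{1/2,\,c_1/(16\kappa)\}$. For $\xi>\xi_0$, (17) follows from $\mathcal E(t)\le1/(1-\gamma)$ by taking $C\ge\max\{\kappa,\xi_0^{-1/\nu}\}$.

For $\xi\le\xi_0$, choose $h^d=4\kappa\xi/c_1$. Then $h\le1/2$ and $\gamma\kappa\ge1/2$, so

$$1-\gamma(\kappa-c_1h^d)=-\epsilon+4\gamma\kappa\xi\ge\xi .$$

Theorem 2 now gives (17).

**Lower bound.** Choose $L=\lceil(2C_1/\xi)^{1/d}\rceil\le C\xi^{-1/d}$. Then $\gamma\kappa_L\ge1+\epsilon-\xi/2$, and the number $n$ of terms in the sum of Theorem 3 satisfies

$$n\ge\Lambda/L\ge c\Lambda\xi^{1/\nu}/\xi\ge c/\xi.$$

If $\xi=\epsilon$, the sum is at least

$$\frac2\xi\Big((1+\xi/2)^n-1\Big)\ge\frac c\xi\exp\big(c\Lambda\epsilon^{1/\nu}\big),$$

as required.

Otherwise $\epsilon_+^{1/\nu}\log t\le1$, and it suffices to show that the sum is at least $c/\xi$. For $\xi\ge1/3$, the first term is enough. For $\xi<1/3$, we have $\gamma\kappa_L\ge1-3\xi/2$. By Bernoulli's inequality, every term with $i\le1/(3\xi)$ is at least $1/2$, and there are at least $c/\xi$ such terms. ∎

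*Proof of Theorem 5.* Use a ladder with $L=2$, at least two rungs, and no base rungs. Rung $x$ has anchor $x$ and options $x\pm1$. At either end, the missing neighbor is replaced by the existing one. Suppose $0<\theta<\varphi<1$ satisfy

$$u:=\gamma\big(\omega_0+\omega_1\varphi/\theta+\omega_2\theta\big)>1,$$

and set

$$z_x=\frac{\theta^x}2,\qquad A=\Big\lceil\frac{2(1-\gamma\theta)}{1-\varphi}\Big\rceil,\qquad \lambda=1+\frac{u-1}{1-\gamma\theta}.$$

**Step 1: one stopping rung forces errors elsewhere.** Define $W_n(n)=\varphi z_n$, and $W_n(x)=\theta^{|x-n|}z_n$ for $x\ne n$. Then $W_n(x)\le z_x$, with equality for $x>n$.

At $x\ne n$, the option towards $n$ has $W_n$-value at least $(\varphi/\theta)W_n(x)$, and the other has at least $\theta W_n(x)$. Thus (13), evaluated at $W_n$, is at least $uW_n(x)$ for $x\ne n$. At $x=n$ it is at least $\gamma\theta z_n$.

Suppose $\pi_t(\mathrm{go}|n)\le1/A$, and apply the soft backup with reference $\pi_t$ to $V^*-W_n$. At $x\ne n$, every action has value at most $-W_n(x)$. At $n$, the negative of the backup is at least

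$$z_n-\log\Big(1+\frac{e^{(1-\gamma\theta)z_n}-1}A\Big)\ge z_n\Big(1-\frac{2(1-\gamma\theta)}A\Big)\ge W_n(n).$$

Twins behave in the same way, shifted by $1/2$. So the backup does not increase $V^*-W_n$. Iterating it gives $e_{t+1}\ge W_n$.

**Step 2: the stopping rung moves slowly.** Let $n(0)=0$ and $n(t)=1+\lfloor\log_\lambda t\rfloor$ for $t\ge1$. We show by induction that $\pi_t(\mathrm{go}|n(t))\le1/A$ as long as $n(t)$ is a rung. This holds for the uniform policy $\pi_0$.

Let $n=n(t)\ge1$, and let $t_0$ be the first index with $n(t_0)=n$, so that $t<\lambda t_0$. By the induction hypothesis and Step 1, $q_i(n)\ge uz_n$ for $i\le t_0$, and $q_i(n)\ge\gamma\theta z_n$ for $t_0<i\le t$. Therefore

$$\sum_{i\le t}\big(q_i(n)-z_n\big)\ge z_n\big[(u-1)t_0-(1-\gamma\theta)(t-t_0)\big]\ge0,$$

and (14) completes the induction. Taking $n(t)$ as the top rung, Lemma 1 and Step 1 give

$$\|V^*-V^{\pi_t}\|_\infty\ge\varphi z_{n(t)}\ge\frac{\varphi\theta}2\,t^{-\log(1/\theta)/\log\lambda}.\tag{18}$$

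**Step 3: choice of parameters.** For general $k<N$, take $b=m$. Then $\delta=\omega_1-\omega_2>0$, because $w$ strictly decreases on $[m,1]$. Choose $\theta=\gamma^{4/\delta}$ and $\varphi=\gamma^2$. The weighted AM–GM inequality gives $u\ge\gamma\varphi^{\omega_1}\theta^{-\delta}\ge1/\gamma$. Thus $u-1\ge\log(1/\gamma)$, while $1-\gamma\theta\le5\log(1/\gamma)/\delta$. Hence $\lambda\ge1+\delta/5$, and the exponent in (18) is at most $24\delta^{-2}\log(1/\gamma)$. Dividing by $\log A$ proves the first claim.

For $(N,k,\gamma)=(10,2,0.99)$, take $b=0$, so that $(\omega_0,\omega_1,\omega_2)=(0,1013/1024,11/1024)$. With $\theta=0.975$ and $\varphi=0.999$, we get $u>1.0138$, $A=70$ and $\lambda>1.397$. The exponent in (18) is then below $0.077$, and $\varphi\theta/2>0.48$. ∎
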